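# A Short Proof of Optimal Scaling for Gaussian Invariant MALA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the optimal scaling theorem of Titsias, Alexopoulos, Liu and Dellaportas (2025) for the Gaussian invariant Metropolis adjusted Langevin algorithm (GI-MALA). It rests on an exact formula for the acceptance rate under a product target, in which the dimension appears only as an exponent. We need no central limit theorem, no estimate of the mean of the log acceptance ratio and no computer algebra. The resulting approximation is uniform over all step sizes. The proof also shows that the constant in the original statement must be multiplied by $\sqrt2$. A self-contained proof of the geometric ergodicity theorem of the same paper is included.

## 1 Introduction

The Metropolis–Hastings (MH) algorithm samples from a density $\pi$ on $\mathbb R^d$ by proposing a move from $x$ to $y\sim q(\cdot|x)$ and accepting it with probability
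$$
\alpha(x,y)=1\wedge\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)}.
$$
The GI-MALA sampler of Titsias et al. (2025) uses
$$
q(y|x)=\mathcal N\big(y\,|\,x+\gamma A_x\nabla\log\pi(x),\,(2\gamma-\gamma^2)A_x\big),\qquad 0<\gamma<2. \tag{1}
$$
If $\pi$ is Gaussian and $A_x$ is its covariance, no proposal is rejected and $\gamma=1$ gives independent samples. The scaling problem is to choose $\gamma$ when $\pi$ is only close to Gaussian.

The main theoretical result of Titsias et al. (2025), their Theorem 4, treats the target and preconditioner
$$
\pi(x)=\prod_{i=1}^d f(x_i),\qquad \log f(x)=g(x)=-\frac{x^2}{2}+\epsilon h(x)-\log Z,\qquad A_x=AI_d,\quad A=\frac1{\mathrm E_f[-g'']}, \tag{2}
$$
where $h$ is a polynomial of degree at least four for which $f$ is integrable. Let $a_d(\gamma)$ be the mean acceptance probability in stationarity. The speed measure of Titsias and Dellaportas (2019) is $a_d(\gamma)e^{\kappa\mathcal H}$, where $\mathcal H$ is the entropy of the proposal and $\kappa>0$. For (1)–(2) it equals
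$$
s(\gamma)=C\,(2\gamma-\gamma^2)^{\kappa d/2}a_d(\gamma), \tag{3}
$$
with $C$ independent of $\gamma$. The theorem approximates $a_d(\gamma)$, up to an error $M$, by
$$
2\Phi\Big(-\frac{\epsilon K\sqrt d\,\gamma^{3/2}}2\Big),\qquad K^2=\frac5{12}\mathrm E_f[(h''')^2]+\frac14\mathrm{Var}_f[h''],
$$
where $\Phi$ is the standard normal distribution function. It then selects $\gamma$ by maximizing the resulting lower bound on $s$.

Two routes to approximations of this kind are in use.

(a) Roberts and Rosenthal (1998) expand the log acceptance ratio to sixth order and control the terms on sets of typical states. Titsias et al. (2025) invoke their lemmas and obtain $K$ by computer algebra.

(b) The simplest route known to us exploits the symmetry of the MH ratio (Beskos et al., 2013; Vogrinc and Kendall, 2021; Vogrinc et al., 2023; Dobson et al., 2026). After finding the leading term of the log ratio, one proves that its mean is asymptotically minus half its variance. One then applies a central limit theorem for triangular arrays and evaluates a lognormal expectation.

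We keep the symmetry and the leading term from (b), and replace the remaining steps by one identity. Since the identity is exact in every dimension, it also controls the large step sizes that must be excluded when maximizing over $\gamma$.

The ingredients have precedents. The identity $1\wedge e^L=e^{L/2-|L|/2}$ is applied to product measures by Kontorovich (2024). Integrals with a Cauchy weight represent error probabilities in communication theory (Craig, 1991; Hochwald and Marzetta, 2000). The cancellation of odd functions that we use appears in Vogrinc and Kendall (2021, Remark 4), and the trapezoidal form of the log ratio for this proposal appears in Eberle (2014). Our contribution is to combine them into a direct proof, in which each is derived.

The original statement needs two repairs. First, its assumption (A4) requires $g'$ to be Lipschitz, which no target (2) with $\epsilon>0$ satisfies, so we work without (A4). Second, the correct constant is $K_*=\sqrt2K$, that is,
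$$
K_*^2=\frac56\,\mathrm E_f[(h''')^2]+\frac12\,\mathrm{Var}_f[h'']>0. \tag{4}
$$
We prove the theorem with $K_*$ and show that the approximation fails with $K$.

### 1.1 Outline

Section 2 gives the formula for the acceptance rate, and Section 3 computes the log ratio of GI-MALA. Section 4 states the scaling and ergodicity theorems, and Section 5 concludes. Proofs are collected in the appendix; the proof of the scaling theorem consists of Sections A.1–A.3.

## 2 Exact acceptance rates for product targets

In this section $f$ and $q$ are arbitrary positive target and proposal densities on $\mathbb R$, and $a_d$ is the stationary acceptance rate for their $d$-fold products. For one coordinate, with $x\sim f$ and $y\sim q(\cdot|x)$, put
$$
\ell=\log\frac{f(y)q(x|y)}{f(x)q(y|x)},\qquad v^2=\mathrm E[\ell^2].
$$

**Proposition 1.** *Let $T$ be a standard Cauchy variable.*

*(i) For every $d\ge1$,*
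$$
a_d=\mathrm E\big[\varphi(T)^d\big],\qquad\text{where}\quad \varphi(t)=\mathrm E\Big[\frac{\cos(t\ell/2)}{\cosh(\ell/2)}\Big]. \tag{5}
$$

*(ii) For every $d\ge1$, we have $a_d\le\exp\{-d\,\mathrm E[1\wedge\ell^2]/9\}$.*

*(iii) Along any sequence of pairs $(f,q)$ with $0<v<\infty$ and $\mathrm E[\ell^4]/v^2\to0$,*
$$
\sup_{d\ge1}\big|a_d-2\Phi(-v\sqrt d/2)\big|\to0.
$$

Part (ii) is a form of the classical Bhattacharyya bound. The mean of $\ell$ plays no role in (iii) because the integrand defining $\varphi$ is even in $\ell$.

## 3 Application to near-Gaussian targets

We return to (1)–(2), with $\epsilon\in[0,1]$. Integrability for $\epsilon>0$ forces $h$ to be bounded above. By dominated convergence, the moments of $f$ are therefore continuous in $\epsilon$, and so are $A=1/\mathrm E_f[(g')^2]$ and $K_*$.

One coordinate of the proposal is $y=x+\delta$, where
$$
\delta=\sqrt\gamma\,w,\qquad w=\sqrt\gamma\,Ag'(x)+\sqrt{(2-\gamma)A}\;z,
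$$
and $z\sim\mathcal N(0,1)$ is independent of $x\sim f$. Write $u=h''-\mathrm E_f[h'']$ and $S=g'(x)+g'(y)$, and define
$$
R=(2-\gamma)w^3\int_0^1\tau(1-\tau)\,u'(x+\tau\delta)\,d\tau+ASw\int_0^1u(x+\tau\delta)\,d\tau. \tag{6}
$$
This is a polynomial in $(x,z)$ of bounded degree. Its coefficients, and hence its moments, are continuous in $(\epsilon,\gamma)\in[0,1]\times[0,2]$. For $\gamma<2$ set $K_{\epsilon,\gamma}=\sqrt{\mathrm E[R^2]}/(4-2\gamma)$.

**Proposition 2.**

*(i) For $0<\gamma<2$ we have $\ell=-\epsilon\gamma^{3/2}R/(4-2\gamma)$, so that $v=\epsilon\gamma^{3/2}K_{\epsilon,\gamma}$.*

*(ii) $K_{\epsilon,\gamma}/K_*\to1$ as $(\epsilon,\gamma)\to(0,0)$.*

*(iii) If $\epsilon>0$, then $R$ is a nonzero polynomial for every $\gamma\in[0,2]$.*

## 4 Theory

### 4.1 Optimal scaling

**Theorem 1.** *Consider GI-MALA with the target and preconditioner (2), and let $M\in(0,1)$. There is $\eta>0$ such that, for every $\epsilon\in[0,\eta]$ and all $d\ge d_0(\epsilon,M)$,*
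$$
\Big|a_d(\gamma)-2\Phi\Big(-\frac{\epsilon K_*\sqrt d\,\gamma^{3/2}}2\Big)\Big|\le M \tag{7}
$$
*for all $\gamma\in(0,2)$. When $\gamma\le\eta$, this holds in every dimension $d\ge1$.*

*Consequently, for $d\ge d_0$ and every $\kappa>0$, the function*
$$
\underline s(\gamma)=(2\gamma-\gamma^2)^{\kappa d/2}\Big(2\Phi\Big(-\frac{\epsilon K_*\sqrt d\,\gamma^{3/2}}2\Big)-M\Big)
$$
*satisfies*
$$
\underline s(\gamma)\le s(\gamma)/C\le\underline s(\gamma)+2M(2\gamma-\gamma^2)^{\kappa d/2}, \tag{8}
$$
*and maximizing this lower bound on the speed measure gives $\gamma^*=\operatorname{argmax}_\gamma\underline s(\gamma)$.*

The original argument ends with the lower bound. We can also compare $\gamma^*$ with a maximizer $\hat\gamma$ of the speed measure itself, taking the limits in either order.

**Corollary 1.**

*(i) Keep $\kappa d$ fixed, as in the choice $\kappa=2/d$ of Titsias et al. (2025). Then*
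$$
\lim_{\epsilon,M\downarrow0}\ \limsup_{d\to\infty}\ \big|\gamma^*/\hat\gamma-1\big|=0.
$$

*(ii) Fix $d$, $\kappa$, $M$ and $\gamma_1<2$, and let $\epsilon\to0$. Then (7) eventually holds on $(0,\gamma_1]$, and both $\gamma^*$ and $\hat\gamma$ tend to $1$. This part also holds with $K$ in place of $K_*$.*

**The constant cannot be $K$.** Take $\epsilon>0$ small and $d$ large, and choose $\gamma$ so that $\epsilon K\sqrt d\,\gamma^{3/2}=2$. By Theorem 1, the acceptance rate is arbitrarily close to $2\Phi(-\sqrt2)\approx0.157$. The formula with $K$ gives $2\Phi(-1)\approx0.317$, so its lower bound fails for every $M\le0.15$.

The correction can be checked against the MALA variance of Roberts and Rosenthal (1998). That variance contains $\frac5{48}\mathrm E[(g''')^2]$ times the cube of the proposal variance, and $\frac5{48}(2\gamma)^3=\frac56\gamma^3$.

**The threshold $d_0$ must depend on $\epsilon$.** For $h=-x^4$ and $\epsilon=0$, formula (4) gives $K_*^2=624$. At $\gamma=1$, formula (6) gives
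$$
R/2=H_4(z)-H_4(x)+4xH_3(z)-4zH_3(x),
$$
where $H_j$ are the monic Hermite polynomials for $\mathcal N(0,1)$. Hence $K_{0,1}^2=240$. If $\epsilon\to0$ and $\epsilon\sqrt d\to b\in(0,\infty)$, Proposition 1(iii) yields $a_d(1)\to2\Phi(-b\sqrt{240}/2)$, which violates (7) for small $M$.

### 4.2 Geometric ergodicity

For completeness we also prove Theorem 1 of Titsias et al. (2025), which is independent of the scaling result. Let $\pi$ be any positive differentiable density. Denote the mean and covariance in (1) by $\mu(x)$ and $\Sigma_x$, and the MH kernel by $P$. The following assumptions of that paper are adapted from Roberts and Tweedie (1996).

**Assumption 1 (A1).** The map $\mu$ is locally bounded, and for some $k>0$ we have $\sigma:=2k\sup_x\|\Sigma_x\|<1$ and
$$
\liminf_{\|x\|\to\infty}\Big(\|x\|^2-\frac{\|\mu(x)\|^2}{1-\sigma}\Big)>\frac d{2k}\log\frac1{1-\sigma}.
$$

**Assumption 2 (A2).** The symmetric difference of $\{y:\alpha(x,y)=1\}$ and $\{y:\|y\|\le\|x\|\}$ has $q(\cdot|x)$-probability tending to zero as $\|x\|\to\infty$.

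**Theorem 2.** *Assume (A1), (A2) and that $\Sigma_x^{-1}$ is locally bounded. Put $V(x)=e^{k\|x\|^2}$. There are $C'<\infty$ and $\rho<1$ such that*
$$
|P^nF(x)-\pi(F)|\le C'\rho^nV(x)
$$
*for all $n$, all $x$ and all measurable $F$ with $|F|\le V$.*

The condition on $\Sigma_x^{-1}$ holds whenever $A_x$ is continuous. The original proof uses such a condition implicitly when it takes compact sets to be small, and it cannot be omitted. To see this, take $d=1$, $\gamma=1/2$ and a smooth positive target proportional to $e^{-x^2/2}$ outside $[-1,1]$. Let $A_0=1$ and $A_x=1\wedge x^2$ for $x\neq0$. Then (A1) and (A2) hold, but for each $n$ the law $P^n(x,\cdot)$ converges weakly to a point mass as $x\downarrow0$.

## 5 Discussion

Formula (5) reduces the scaling problem to one second moment in one coordinate. It also describes the intermediate regime in which $\epsilon^2d$ is of order one. There the constant should be allowed to depend on the step size: with $K_{\epsilon,\gamma}$ in place of $K_*$, inequality (7) holds for all $d\ge1$ and all $\gamma\le1$ once $\epsilon$ is small. Indeed, the $L^2$ and $L^4$ norms on polynomials of bounded degree are equivalent, uniformly in $\epsilon$. Thus $\mathrm E[\ell^4]=O(v^4)$ with $v=O(\epsilon)$, and Proposition 1(iii) applies, the case $v=0$ being trivial.

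Like the original scaling theorem, ours concerns product targets in stationarity with a constant preconditioner. An extension to latent Gaussian models would need a substitute for the factorization in (5).

## Appendix A. Proofs

If $G$ is continuous on $[0,\infty)$ and vanishes at infinity, uniform continuity on bounded intervals gives
$$
\sup_{b\ge0}|G(cb)-G(b)|\to0\qquad\text{as }c\to1. \tag{9}
$$
We use this for $G(b)=e^{-b}$ and $G(b)=2\Phi(-b)$.

### A.1 Proof of Proposition 1

(i) The log acceptance ratio $L$ of the product is a sum of $d$ independent copies of $\ell$. Since $\mathrm E[e^{irT}]=e^{-|r|}$,
$$
1\wedge e^L=e^{L/2}e^{-|L|/2}=\mathrm E_T\big[e^{(1+iT)L/2}\big].
$$
As $\mathrm E[e^{L/2}]\le(\mathrm E[e^L])^{1/2}=1$, Fubini's theorem applies. By independence, it remains to show that $\mathrm E[e^{(1+it)\ell/2}]=\varphi(t)$.

Write $f(x)q(y|x)=e^{-\ell/2}\omega(x,y)$, where $\omega=\sqrt{f(x)q(y|x)f(y)q(x|y)}$ is integrable. Exchanging $x$ and $y$ preserves $\omega$ and changes the sign of $\ell$. Bounded odd functions of $\ell$ therefore integrate to zero against $\omega$, and
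$$
\mathrm E\big[e^{(1+it)\ell/2}\big]=\iint\cos(t\ell/2)\,\omega=\iint\cos(t\ell/2)\big(1-\tanh(\ell/2)\big)\,\omega=\varphi(t).
$$
The last step uses $1-\tanh r=e^{-r}/\cosh r$.

(ii) We have $|\varphi(t)|\le\varphi(0)$ and
$$
\frac1{\cosh(r/2)}\le\frac1{1+r^2/8}\le1-\frac{1\wedge r^2}9.
$$
Thus $a_d\le(1-\mathrm E[1\wedge\ell^2]/9)^d$, which gives the claim.

(iii) Since $v^4\le\mathrm E[\ell^4]$, we have $v\to0$. Fix $t$. The function $\cos(tr/2)/\cosh(r/2)$ is smooth, even and bounded in $r$, so it equals $1-(1+t^2)r^2/8+O_t(r^4)$ on the whole line. Taking expectations gives
$$
\varphi(t)=\exp\{-(1+o(1))(1+t^2)v^2/8\}.
$$
By (9), $\sup_d|\varphi(t)^d-e^{-(1+t^2)dv^2/8}|\to0$. This supremum is at most $2$, so its average over $t=T$ also tends to zero.

The claim now follows from (5) and Craig's formula
$$
\mathrm E\big[e^{-(1+T^2)b^2/8}\big]=2\Phi(-b/2),\qquad b\ge0.
$$
To verify the latter, note that both sides are continuous, equal $1$ at $b=0$, and have derivative $-e^{-b^2/8}/\sqrt{2\pi}$ for $b>0$. ∎

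### A.2 Proof of Proposition 2

(i) Factoring a difference of squares gives
$$
\begin{aligned}
\ell&=g(y)-g(x)-\frac{(\delta+\gamma Ag'(y))^2-(\delta-\gamma Ag'(x))^2}{2\gamma(2-\gamma)A}\\
&=\Big[g(y)-g(x)-\frac{\delta S}2\Big]-\frac{\gamma S}{4-2\gamma}\Big[\delta+A\big(g'(y)-g'(x)\big)\Big].
\end{aligned}
$$
The first bracket is the error of the trapezoidal rule. By two integrations by parts and $g'''=\epsilon u'$, it equals
$$
-\frac{\epsilon\delta^3}2\int_0^1\tau(1-\tau)u'(x+\tau\delta)\,d\tau.
$$
The choice of $A$ gives $1+Ag''=\epsilon Au$, so the second bracket equals $\epsilon A\delta\int_0^1u(x+\tau\delta)\,d\tau$. Substituting $\delta=\sqrt\gamma\,w$ proves (i).

(ii) By continuity it suffices to take $\epsilon=\gamma=0$. Then $x$ is standard normal, $A=1$, $\delta=0$, $w=\sqrt2z$ and $S=-2x$. Hence
$$
\frac R4=\frac{\sqrt2}6\big(z^3u'(x)-3xz\,u(x)\big).
$$
Using $\mathrm E[z^4]=3$ and $\mathrm E[z^6]=15$,
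$$
18K_{0,0}^2=15\,\mathrm E[(u')^2]-18\,\mathrm E[xuu']+9\,\mathrm E[x^2u^2].
$$
Gaussian integration by parts gives $\mathrm E[x^2u^2]=\mathrm E[u^2]+2\mathrm E[xuu']$. Therefore $K_{0,0}^2=\frac56\mathrm E[(u')^2]+\frac12\mathrm E[u^2]$, which is (4) at $\epsilon=0$.

(iii) For $\gamma=0$, the coefficient of $z^3$ in $R$ is a nonzero multiple of $h'''(x)$. For $\gamma>0$, set $z=0$ and $m=\deg g'\ge3$. As polynomials in $x$, each of $w,\delta,y$ has degree $m$, and $S$ has degree $m^2$. The second term of (6) then has degree $m^2+m+m(m-1)=2m^2$. The first has degree at most $3m+m(m-2)<2m^2$, so they cannot cancel. ∎

### A.3 Proof of Theorem 1

If $\epsilon=0$, both terms in (7) equal $1$. Assume $\epsilon>0$.

*Small steps.* As $(\epsilon,\gamma)\to(0,0)$, Proposition 2(i)–(ii) and the boundedness of $\mathrm E[R^4]$ give
$$
v=(1+o(1))\,\epsilon K_*\gamma^{3/2},\qquad \mathrm E[\ell^4]/v^2=O(\epsilon^2\gamma^3).
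$$
By Proposition 1(iii) and (9), there is $\eta\in(0,1)$ such that (7) holds for all $\epsilon,\gamma\le\eta$ and all $d\ge1$.

*Large steps.* Fix $\epsilon\in(0,\eta]$. Proposition 2(i) gives $1\wedge\ell^2\ge(\epsilon^2\gamma^3/16)(1\wedge R^2)$. The function $\gamma\mapsto\mathrm E[1\wedge R^2]$ is continuous on $[0,2]$ and positive by Proposition 2(iii). So Proposition 1(ii) provides $c=c(\epsilon)>0$ with
$$
a_d(\gamma)\le e^{-cd\gamma^3},\qquad 0<\gamma<2. \tag{10}
$$
Both terms in (7) thus tend to zero uniformly on $[\eta,2)$ as $d\to\infty$. This proves (7), and substituting it into (3) gives (8). ∎

### A.4 Proof of Corollary 1

Put $p=\kappa d/2$. Both $s$ and $\underline s$ attain their maxima, since they are continuous, positive somewhere and tend to zero at both ends of $(0,2)$.

(i) Let $J(\lambda)=2\lambda^p\Phi(-\lambda^{3/2})$. This function vanishes at $0$ and $\infty$ and is strictly log-concave in the variable $\lambda^{3/2}$. It therefore has a unique maximizer $\lambda_0>0$.

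Fix a small $\epsilon>0$ and substitute $\gamma=\lambda(\epsilon^2K_{\epsilon,0}^2d/4)^{-1/3}$. Then $s$ is proportional to $\lambda^p(1-\gamma/2)^pa_d(\gamma)$. As $d\to\infty$, this converges to $J$ uniformly for bounded $\lambda$, by Propositions 1(iii) and 2. By (10), it is at most $\lambda^pe^{-c'\lambda^3}$, with $c'>0$ independent of $d$. Its maximizers therefore converge to $\lambda_0$.

The same substitution with $K_*$ in place of $K_{\epsilon,0}$ makes $\underline s$ proportional to
$$
\lambda^p(1-\gamma/2)^p\big(2\Phi(-\lambda^{3/2})-M\big).
$$
This is at most $J$, and it converges to $J$ uniformly for bounded $\lambda$ as $d\to\infty$ and $M\to0$. Its maximizers also converge to $\lambda_0$, uniformly in $\epsilon$ once the limit in $d$ has been taken. The claim follows because $K_{\epsilon,0}/K_*\to1$.

(ii) By Proposition 2(i), $1-a_d(\gamma)\le d\,\mathrm E|\ell|=O(\epsilon)$ uniformly on $(0,\gamma_1]$. The Gaussian term in (7) also tends to $1$ uniformly, with either constant. Since $\gamma_1<2$ is arbitrary, both $s/C$ and $\underline s/(1-M)$ converge uniformly on $(0,2)$ to $(2\gamma-\gamma^2)^p$, whose unique maximizer is $1$. ∎

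### A.5 Proof of Theorem 2

We use the drift function of Titsias et al. (2025) and the contraction argument of Hairer and Mattingly (2011).

*Drift.* For $W\sim\mathcal N(0,I_d)$ we have $V(y)=\mathrm E[e^{\sqrt{2k}\,W^\top y}]$. By Tonelli's theorem and $kW^\top\Sigma_xW\le\sigma\|W\|^2/2$,
$$
\int V(y)q(y|x)\,dy=\mathrm E\big[e^{\sqrt{2k}\,W^\top\mu(x)+kW^\top\Sigma_xW}\big]\le(1-\sigma)^{-d/2}e^{k\|\mu(x)\|^2/(1-\sigma)}.
$$
By (A1), the right side is locally bounded, and its ratio to $V(x)$ has upper limit below $1$ at infinity.

Assumption (A1) also gives $\|\mu(x)\|\le\sqrt{1-\sigma}\,\|x\|$ for large $\|x\|$. Since $\Sigma_x$ is bounded, Chebyshev's inequality shows that $\|y\|\le\|x\|$ with probability tending to $1$. By (A2), the rejection probability tends to $0$. Hence $PV\le\lambda V+b$ for some $\lambda\in(0,1)$ and $b\ge1$.

*Contraction.* Let $B$ be the ball $\{V\le4b/(1-\lambda)\}$. On $B\times B$, the density
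$$
\alpha(x,y)q(y|x)=q(y|x)\wedge\frac{\pi(y)q(x|y)}{\pi(x)}
$$
is bounded away from zero. Two chains started in $B$ can thus be coupled to meet in one step with probability at least some $\theta>0$.

Put $U=V(x)+V(x')$ and $D(x,x')=(U+2b/\theta)\mathbf 1\{x\ne x'\}$. If both points lie in $B$, the expectation of $D$ after one coupled step is at most
$$
\lambda U+2b+(1-\theta)2b/\theta=\lambda U+2b/\theta.
$$
Otherwise $2b\le(1-\lambda)U/2$, and any coupling gives at most $(1+\lambda)U/2+2b/\theta$. Since $U\ge2$, both bounds are at most $\rho D(x,x')$ for $x\ne x'$, with a fixed $\rho<1$. By induction,
$$
|P^nF(x)-P^nF(x')|\le\rho^nD(x,x')\qquad\text{whenever }|F|\le V. \tag{11}
$$

For $F=V\wedge j$, invariance of $\pi$, (11) and bounded convergence give $P^nF(x)\to\pi(F)$. Since $P^nV\le\lambda^nV+b/(1-\lambda)$, letting $j\to\infty$ yields $\pi(V)\le b/(1-\lambda)$. Integrating (11) over $x'\sim\pi$ completes the proof. ∎
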